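\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}

\newcommand{\dH}{\mathrm{d_H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Quantum Distinguishing of Probability Distributions, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belovs proved that $\Theta(1/\dH(p,q))$ quantum queries are necessary and sufficient to tell apart two probability distributions $p$ and $q$, in each of four input models, where $\dH$ is the Hellinger distance. We give a short and self-contained proof of this theorem. The upper bound comes from one explicit approximate eigenvector, and the lower bound from classical rejection sampling. We use no $\gamma_2$-norms, spectral decompositions, phase estimation or collision lower bounds.

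In the two models where the input is a string, the proof also covers shorter strings than the original one.
\end{abstract}

\section{Introduction}
Suppose a source follows one of two known probability distributions, $p$ or $q$, and we have to find out which. With classical samples, the cost is $\Theta(1/\dH(p,q)^2)$, see~\cite[Chapter~4]{baryossef}. Belovs~\cite{belovs} showed that with quantum queries it is $\Theta(1/\dH(p,q))$. His theorem has since become a tool in quantum property testing, see, e.g.,~\cite{luo, wang}. In this paper we prove it from first principles.

\paragraph{Models.}
The theorem covers four kinds of input oracles, defined in Section~\ref{sec:models}. Two of them hold a string, whose symbols either have prescribed frequencies or are independent samples. The other two prepare a superposition over the symbols, either without or with a garbage register.

\paragraph{Previous Proofs.}
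The proof in~\cite{belovs} rests on three substantial results. The algorithm is obtained from the adversary bound for state-generating oracles, which is implemented through phase estimation and the effective spectral gap lemma. The lower bound for independent samples uses a distributional version of the negative-weight adversary bound~\cite{merkle}. Finally, bounds are moved between the two string models by Zhandry's theorem~\cite{zhandry} that distinguishing a random function on $n$ points from a random permutation takes $\Omega(n^{1/3})$ queries. This step needs strings of length $\Omega(1/\dH(p,q)^3)$.

Kothari and O'Donnell~\cite{kothari} gave a second proof of the upper bound, which is the simplest one we know of. They deduce it from their mean estimation algorithm, whose core is a Grover iteration with complex phases. The main work is to locate the eigenphases on which the initial state is supported. After that, either phase estimation or a Hadamard test can be applied. Tang~\cite{tang} re-analysed this iteration by solving its eigenvalue equation, and found an eigenvector close to the initial state under a boundedness assumption.

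\paragraph{Techniques.}
For the upper bound, we take from~\cite{kothari} the iteration, the vector on which to test it, and the use of a Hadamard test. Our contribution is to remove the spectral analysis. The test vector is an approximate eigenvector, and its error is small enough to be added up over all the iterations. This proves in a few lines an estimate of the kind obtained in~\cite{kothari, tang}. With a symmetric choice of phases, the iteration then multiplies the input state by approximately $\ii$ for $p$ and approximately $-\ii$ for $q$.

For the lower bound, we compare both $p$ and $q$ with an intermediate distribution proportional to $\max\{p,q\}$. Von Neumann's rejection sampling couples a string drawn from this distribution with a string encoding $p$, and we follow the inner product of the algorithm's states on the two strings. Following such inner products, and splitting them with weights, is the method of Ambainis~\cite{ambainis1, ambainis2}; our contribution is the coupling. It handles both string models at once, so no relation between them is needed. For two symbols with prescribed frequencies, the resulting bound is that of Nayak and Wu~\cite{nayak}. For the two state models, we keep the hybrid argument~\cite{bbbv} used in~\cite{belovs}.

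All citations are for credit or context. None of the cited results is assumed in our proof.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, and $M^*$ for the adjoint of $M$. Throughout, $p\ne q$ are probability distributions on a finite set $A$. Symbols with $p_a=q_a=0$ never occur, and we discard them. Let $\mu_p=\sum_a\sqrt{p_a}\ket a$. The Hellinger distance is
\[
\dH(p,q)=\|\mu_p-\mu_q\|/\sqrt2\le 1.
\]
It is more convenient to work with the square root of the triangular discrimination,
\[
\delta=\sqrt{\sum_a\frac{(p_a-q_a)^2}{p_a+q_a}}.
\]
From $p_a+q_a\le(\sqrt{p_a}+\sqrt{q_a})^2\le2(p_a+q_a)$ we get the well-known comparison
\begin{equation}
\label{eqn:delta}
\sqrt2\,\dH(p,q)\le\delta\le2\,\dH(p,q).
\end{equation}

A query algorithm alternates input-independent unitaries with queries, and ends with a projective measurement. A query applies the oracle or its inverse, possibly controlled. The error probability must be at most $1/3$. If $\xi$ and $\zeta$ are two final states and $P$ is the accepting projector, then
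\begin{equation}
\label{eqn:accept}
\bigl|\|P\xi\|^2-\|P\zeta\|^2\bigr|
=\bigl|\operatorname{Re}\ip{\xi-\zeta}{(P-I/2)(\xi+\zeta)}\bigr|
\le\|\xi-\zeta\|.
\end{equation}

\section{Models}
\label{sec:models}
We keep the numbering of~\cite{belovs}. A distribution $p$ can be given in the following ways.
\begin{itemize}
\item[(i)] As an arbitrary string $x\in A^n$ in which each symbol $a$ occurs exactly $np_a$ times.
\item[(ii)] As a string $x\in A^n$ of independent samples from $p$. The error probability is averaged over $x$.
\item[(iii)] As an arbitrary unitary $O$ with $O\ket0=\mu_p$.
\item[(iv)] As an arbitrary unitary $O$ with $O\ket0=\sum_a\sqrt{p_a}\ket a\ket{\psi_a}$ for some unknown unit vectors $\psi_a$.
\end{itemize}
A string is accessed through the oracle $\ket b\ket j\mapsto\ket{b+x_j}\ket j$, where $A$ is identified with a cyclic group. By a \emph{random encoding} of $p$ we mean a uniformly random string with the required frequencies in model~(i), and a string of $n$ independent samples in model~(ii).

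In each model, one query prepares from $\ket0$ a state $\psi$ that we call the \emph{input state}. It is $n^{-1/2}\sum_j\ket{x_j}\ket j$ in models (i) and (ii), and $O\ket0$ in models (iii) and (iv). Conjugating the reflection about $\ket0$ by this preparation implements $2\psi\psi^*-I$ in two queries. Measuring the first register of $\psi$ gives exactly the distribution $p$, except in model~(ii), where it gives the empirical distribution of $x$.

\section{Distinguishing Two Probability Distributions}

\begin{thm}
\label{thm:main}
For all $p\ne q$, and in each of the models (i)--(iv), distinguishing $p$ from $q$ has quantum query complexity
\[
\Theta\left(\frac1{\dH(p,q)}\right),
\]
with absolute implied constants. In model~(i), $n$ is any length for which all $np_a$ and $nq_a$ are integers. In model~(ii), the lower bound holds for all $n$, and the upper bound for all $n\ge256/\dH(p,q)^2$.
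\end{thm}

This is the main theorem of~\cite{belovs}, with explicit conditions in place of the assumption that $n$ is large. The condition in model~(i) only says that the inputs exist. The one in model~(ii) is necessary up to a constant factor, because the whole input consists of $n$ classical samples.

By~\eqref{eqn:delta}, it suffices to show that the complexity is $\Theta(1/\delta)$. Section~\ref{sec:states} gives the easy lower bound in models (iii) and (iv). Section~\ref{sec:upper} gives a single algorithm for all four models, and Section~\ref{sec:strings} a single lower bound for models (i) and (ii).

\subsection{Lower Bound in Models (iii) and (iv)}
\label{sec:states}

\begin{clm}
In models (iii) and (iv), at least $1/(3\delta)$ queries are required.
\end{clm}

\begin{proof}
Model (iii) is the special case of model (iv) in which all $\psi_a$ equal one fixed vector, so consider model~(iii). Let $G$ rotate $\mu_p$ to $\mu_q$ in their common plane and fix its orthogonal complement. Then $\|G-I\|=\|\mu_p-\mu_q\|\le\delta$. If $O$ encodes $p$, then $GO$ encodes $q$. Replacing $O$ by $GO$ in one query moves the final state by at most $\delta$. Hence, by~\eqref{eqn:accept}, an algorithm with $T$ queries must have $T\delta\ge1/3$.
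\end{proof}

\subsection{Upper Bound in All Models}
\label{sec:upper}

The following lemma converts an expectation value into a phase.

\begin{lem}
\label{lem:phase}
Let $\psi$ be a unit vector and $C$ a Hermitian operator. Put $m=\ip\psi{C\psi}$ and $s=\|C\psi\|$. Then, for every positive integer $t$, the unitary
\[
U=(2\psi\psi^*-I)(I+\ii C)(I-\ii C)^{-1}
\qquad\text{satisfies}\qquad
\|U^t\psi-\ee^{2\ii tm}\psi\|\le(2+4t|m|)\,s.
\]
\end{lem}

\begin{proof}
The vector $v=(I-\ii C)\psi$ is at distance $s$ from $\psi$, and
\[
Uv=2(1+\ii m)\psi-(I+\ii C)\psi=v+2\ii m\psi.
\]
Therefore, with $\lambda=\ee^{2\ii m}$, and using $|m|\le s$,
\[
\|Uv-\lambda v\|=\bigl\|(1-\lambda)(v-\psi)+(1+2\ii m-\lambda)\psi\bigr\|
\le2|m|s+2m^2\le4|m|s.
\]
Telescoping gives $\|U^tv-\lambda^tv\|\le4t|m|s$. Replacing $v$ by $\psi$ costs at most $2s$.
\end{proof}

\begin{clm}
Let $t=\lceil20/\delta\rceil$. Then $2t+1$ queries suffice in each model, assuming $n\ge t^2$ in model~(ii).
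\end{clm}

By~\eqref{eqn:delta} we have $t\le16/\dH(p,q)$, so this assumption follows from the one in Theorem~\ref{thm:main}.

\begin{proof}
Define
\[
\varepsilon=\frac{\pi}{2t\delta}<\frac1{12}
\qquad\text{and}\qquad
c_a=\frac\varepsilon\delta\cdot\frac{p_a-q_a}{p_a+q_a}.
\]
Since $\sum_ac_a(p_a+q_a)=0$ and $\sum_ac_a(p_a-q_a)=\varepsilon\delta$, we have
\begin{equation}
\label{eqn:moments}
\sum_ac_ap_a=\frac\pi{4t},\qquad
\sum_ac_aq_a=-\frac\pi{4t},\qquad\text{and also}\qquad
\sum_ac_a^2(p_a+q_a)=\varepsilon^2.
\end{equation}
Let $\psi$ be the input state, let $C$ act on its first register by $\ket a\mapsto c_a\ket a$, and let $U$ be as in Lemma~\ref{lem:phase}. The algorithm uses $2t+1$ queries to prepare
\[
\frac1{\sqrt2}\bigl(\ket0\otimes\ii\psi+\ket1\otimes U^t\psi\bigr),
\]
applies the Hadamard gate to the qubit, and measures it. It answers $p$ on outcome $0$, and $q$ on outcome $1$. Below, upper signs refer to input $p$ and lower signs to input $q$. The error probability is $\eta^2/4$, where $\eta=\|U^t\psi\mp\ii\psi\|$.

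In models (i), (iii) and (iv), equation~\eqref{eqn:moments} gives $tm=\pm\pi/4$ and $s\le\varepsilon$. By the lemma, $\eta\le(2+\pi)\varepsilon<1/2$, and we are done.

In model (ii), $m=\frac1n\sum_jc_{x_j}$ and $s^2=\frac1n\sum_jc_{x_j}^2$ are random. By~\eqref{eqn:moments},
\[
\E[s^2]\le\varepsilon^2,\qquad
\E[tm]=\pm\pi/4,\qquad
\Var[tm]\le t^2\varepsilon^2/n\le\varepsilon^2,
\]
and so $\E[(tm)^2]\le1$. The lemma and the Cauchy--Schwarz inequality yield
\[
\E[\eta]\le\E\bigl[\,2s+4|tm|s+2|tm\mp\pi/4|\,\bigr]\le8\varepsilon.
\]
As $\eta\le2$, the error probability is $\E[\eta^2]/4\le4\varepsilon<1/3$.
\end{proof}

\subsection{Lower Bound in Models (i) and (ii)}
\label{sec:strings}

Let $h_a=\max\{p_a,q_a\}$ and $w_a=1-p_a/h_a$. If a symbol $a$ is drawn with probability proportional to $h_a$ and then rejected with probability $w_a$, the surviving symbols follow $p$. We will need the estimate
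\begin{equation}
\label{eqn:weights}
\sum_ah_aw_a^2=\sum_{a\colon q_a>p_a}\frac{(q_a-p_a)^2}{q_a}\le2\delta^2.
\end{equation}

\begin{lem}
\label{lem:coupling}
In each of the models (i) and (ii), there are jointly distributed strings $x,z\in A^n$ and a set $J\subseteq[n]$, with $x_j=z_j$ for $j\notin J$, such that
\begin{itemize}
\item[(a)] $x$ is a random encoding of $p$, and the distribution of $z$ depends on $p$ and $q$ only through $h$;
\item[(b)] $\Pr[j\in J\mid z]=w_{z_j}$ for all $j$;
\item[(c)] $\Pr[j\in J\text{ and }z_j=a\mid x]\le h_aw_a$ for all $j$ and $a$.
\end{itemize}
\end{lem}

\begin{proof}
Let $H=\sum_ah_a\ge1$. We use a deck of cards, each of which bears a symbol and may be marked. In model (i), take $nh_a$ cards with symbol $a$ for each $a$, mark all but $np_a$ of them, and shuffle the whole deck uniformly. In model (ii), take an infinite sequence of independent cards, each bearing $a$ with probability $h_a/H$ and, given that, marked with probability $w_a$.

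Lay out the first $n$ cards in a row. Let $z$ be their symbols, and $J$ the positions of the marked ones. Now replace the marked cards in the row, from left to right, by the next $|J|$ unmarked cards of the deck. Let $x$ be the resulting string.

The distribution of $z$ does not involve the marks, so it is determined by $h$. Given $z$, the $j$th card is a random card with symbol $z_j$, which proves (b).

Next, condition on the positions and symbols of all the marked cards in the deck. Since $h_a(1-w_a)=p_a$, the first $n$ unmarked cards spell a random encoding of $p$. The string $x$ is obtained from it by a permutation determined by $J$, so $x$ is also a random encoding of $p$. This holds whatever we conditioned on. Thus (a) is true, and $x$ is independent of the event in (c), whose probability is $h_aw_a/H\le h_aw_a$.
\end{proof}

\begin{clm}
In models (i) and (ii), at least $1/(216\,\delta)$ queries are required.
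\end{clm}

\begin{proof}
Run a $T$-query algorithm on the strings $x$ and $z$ of Lemma~\ref{lem:coupling}. (It can be run on any string, whether or not the string encodes $p$ or $q$.) Let $\xi_y$ be its state on input $y$ just before a given query, and let $f_j(y)$ be the norm of the part of $\xi_y$ whose index register holds $j$. Thus, $\sum_jf_j(y)^2=1$.

The two oracles preserve the index register, and they act identically on indices outside $J$. So the query changes $\ip{\xi_x}{\xi_z}$ by at most
\[
\sum_{j\in J}2f_j(x)f_j(z)
\;\le\;
\sum_{j\in J}\frac{w_{z_j}}\delta f_j(x)^2+\sum_{j\in J}\frac\delta{w_{z_j}}f_j(z)^2,
\]
where $w_{z_j}>0$ for $j\in J$ by (b). Conditioned on $x$, the first sum on the right has expectation at most $2\delta$, by (c) and~\eqref{eqn:weights}. Conditioned on $z$, the second has expectation at most $\delta$, by (b).

The inner product starts at $1$, and only queries change it. Hence the final states satisfy
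\[
\E\|\xi_x-\xi_z\|^2=2-2\E\operatorname{Re}\ip{\xi_x}{\xi_z}\le6T\delta.
\]
By~\eqref{eqn:accept}, the average acceptance probability on a random encoding of $p$ is within $\sqrt{6T\delta}$ of that on $z$. Exchanging $p$ and $q$ changes neither $\delta$ nor the distribution of $z$, so the same is true for a random encoding of $q$. A correct algorithm therefore has $2\sqrt{6T\delta}\ge1/3$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Summary and Future Work}
We derived the inverse-Hellinger characterisation in all four models from two elementary lemmas, one on an approximate eigenvector and one on a deck of cards. Because no bound is transferred between the two string models, the result holds for every admissible length in model~(i), and from the optimal length on, up to a constant factor, in model~(ii).

We made no effort to optimise the constants. It would be interesting to find the best ones, and to see how they depend on the model. Also, Lemma~\ref{lem:phase} allows any Hermitian $C$, with no restriction on its norm, so it may shorten other arguments that use the Grover iteration with complex phases.

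{\small
\begin{thebibliography}{99}

\bibitem{ambainis1}
A.~Ambainis.
Quantum lower bounds by quantum arguments.
\emph{Journal of Computer and System Sciences}, 64(4):750--767, 2002.

\bibitem{ambainis2}
A.~Ambainis.
Polynomial degree vs.\ quantum query complexity.
\emph{Journal of Computer and System Sciences}, 72(2):220--238, 2006.

\bibitem{baryossef}
Z.~Bar-Yossef.
\emph{The Complexity of Massive Data Set Computations}.
PhD thesis, UC Berkeley, 2002.

\bibitem{belovs}
A.~Belovs.
Quantum algorithms for classical probability distributions.
In \emph{Proc.\ of 27th ESA}, volume 144 of \emph{LIPIcs}, pages 16:1--16:11, 2019. arXiv:1904.02192.

\bibitem{merkle}
A.~Belovs, G.~Brassard, P.~H{\o}yer, M.~Kaplan, S.~Laplante, and L.~Salvail.
Provably secure key establishment against quantum adversaries.
In \emph{Proc.\ of 12th TQC}, 2017.

\bibitem{bbbv}
C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
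Strengths and weaknesses of quantum computing.
\emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{kothari}
R.~Kothari and R.~O'Donnell.
Mean estimation when you have the source code; or, quantum Monte Carlo methods.
In \emph{Proc.\ of 34th SODA}, 2023. arXiv:2208.07544.

\bibitem{luo}
J.~Luo, Q.~Wang, and L.~Li.
Succinct quantum testers for closeness and $k$-wise uniformity of probability distributions.
\emph{IEEE Transactions on Information Theory}, 2024. arXiv:2304.12916.

\bibitem{nayak}
A.~Nayak and F.~Wu.
The quantum query complexity of approximating the median and related statistics.
In \emph{Proc.\ of 31st STOC}, pages 384--393, 1999.

\bibitem{tang}
L.~Tang.
More-efficient quantum multivariate mean value estimator from generalized Grover operator.
arXiv:2504.06940, 2025.

\bibitem{wang}
Q.~Wang.
Optimal trace distance and fidelity estimations for pure quantum states.
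\emph{IEEE Transactions on Information Theory}, 2024. arXiv:2408.16655.

\bibitem{zhandry}
M.~Zhandry.
A note on the quantum collision and set equality problems.
\emph{Quantum Information \& Computation}, 15(7--8):557--567, 2015.

\end{thebibliography}
}

\end{document}
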